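\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsthm,amssymb,mathtools,makecell,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cV}{\mathcal{V}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\dv}{div}

\title{A Splitting Theorem for Noisy Data:\\ Independent Copies and the Exact Value of Sample Reuse}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how many fresh samples one training sample is worth when it is reused with resampled noise. The answer comes from a new coupling theorem. If $X$ is $\alpha$-strongly log-concave, in any dimension, and $N\leq 1+\alpha\sigma^2$, then there are standard Gaussian vectors $Y_1,\dots,Y_N$, each independent of $X$, such that $X+\sigma Y_1,\dots,X+\sigma Y_N$ are exactly independent. We obtain three conclusions: 1) With unlimited reuse, $n$ such samples have no larger uniform deviation than $n\lfloor 1+\alpha\sigma^2\rfloor$ fresh noisy samples, for every function class and in increasing convex order. The factor is optimal, including the integer part. 2) For an arbitrary nondegenerate data distribution the factor is of order $\sigma^2$ if the distribution is sub-Gaussian, and equals one at every noise level otherwise. 3) Masking noise gives no such gain in high dimension, although it obeys the same moment generating function bounds. The coupling is an instance of a sharp, dimension-free existence theorem for laws with prescribed pair marginals, which we prove by correlating the noise of stationary diffusions. We apply the results to stochastic optimization and to denoising score matching.
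\end{abstract}

\section{Introduction}
In this work we measure the benefit of sample reuse in units of fresh data. Consider a training procedure that combines a data point $X\sim P$ with cheap, independent noise $Y$ to form $Z=T(X,Y)$, and let $Q$ be the law of $Z$. The main example is $Z=X+\sigma Y$ with $Y$ standard Gaussian, as in noise augmentation and diffusion models. Using each of $n$ data points $m$ times leads to a uniform law of large numbers (ULLN) and an optimization problem over a function class $\cF$:
\begin{flalign}
\textbf{ULLN:}&&&\phi_\pm\coloneqq\sup_{f\in\cF}\Big\{\pm\Big(\frac1{nm}\sum_{i=1}^n\sum_{j=1}^m f(T(X_i,Y_{i,j}))-E_Q[f]\Big)\Big\}\,,&\label{eq:ulln}\\
\textbf{Stochastic Optimization:}&&&E_Q[f^*_{n,m}]-\inf_{f\in\cF}E_Q[f]\,,&\label{eq:opt}
\end{flalign}
where $f^*_{n,m}$ minimizes the empirical average in \eqref{eq:ulln}. Birrell \cite{B1,B2} proved concentration inequalities for such problems, and for general objectives $g_\theta(x,y)$. As $m\to\infty$, his bounds approach those for the averaged functions
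\[
Kf(x)\coloneqq\E[f(T(x,Y))]\,.
\]
This identifies the limit of reuse, but leaves open how good that limit is. We therefore ask for the largest integer $N$ such that, for every $n$ and \emph{every} class $\cF$,
\begin{equation}\label{eq:goal}
\E\sup_{f\in\cF}\Big\{\frac1n\sum_{i=1}^nKf(X_i)-E_Q[f]\Big\}\leq\E\sup_{f\in\cF}\Big\{\frac1{nN}\sum_{l=1}^{nN}f(Z_l)-E_Q[f]\Big\}\,,
\end{equation}
where the $Z_l$ are i.i.d.\ with law $Q$. We call this $N$ the \emph{exchange rate}. Jensen's inequality gives $N\geq1$. To do better for an arbitrary class we use the following coupling.

\begin{definition}
A probability measure $\pi$ on a product of two Polish spaces, or a pair with law $\pi$, is \emph{$N$-splittable} if there are random variables $X,Z_1,\dots,Z_N$ such that $(X,Z_j)\sim\pi$ for each $j$ and $Z_1,\dots,Z_N$ are mutually independent.
\end{definition}

Thus each $Z_j$ is a correctly distributed noisy copy of the same data point, while together they are distributed as if they came from $N$ different data points. For Gaussian data there is a classical example: take the $Z_j$ i.i.d.\ $\mathcal N(0,NI_d)$ and let $X$ be their average. Then $X$ is standard Gaussian and $Z_j-X\sim\mathcal N(0,(N-1)I_d)$ is independent of $X$. That construction rests on rotation invariance. We show that its conclusion holds, with the same constant, for laws with no symmetry.

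\subsection{Summary of the Main Results}
\begin{enumerate}
\item Theorem \ref{thm:glue} constructs joint laws with prescribed pair marginals. In particular, suppose each member of a pair with smooth positive densities can be generated from the other by a random Lipschitz map. If the two Lipschitz constants have product at most $1/N$, then the pair is $N$-splittable.
\item Theorem \ref{thm:orlicz} is a second existence theorem, which requires only a small Orlicz norm of the log-likelihood ratios.
\item Theorem \ref{thm:gauss} applies both results to Gaussian noise. It gives $N=\lfloor1+\alpha\sigma^2\rfloor$ for strongly log-concave data, and shows that splitting is possible at some noise level if and only if the data are sub-Gaussian. No constant depends on the dimension.
\item Theorem \ref{thm:compare} shows that \eqref{eq:goal} is equivalent to $N$-splittability and then holds in increasing convex order. Theorem \ref{thm:finite} deduces bounds for \eqref{eq:ulln} and \eqref{eq:opt} with effective sample size $nmN/(m+N)$.
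\item Theorem \ref{thm:sharp} shows that the factor $\lfloor1+\alpha\sigma^2\rfloor$ cannot be increased by any amount, and that masking noise has exchange rate one in high dimension.
\item Section \ref{sec:dsm} treats denoising score matching (DSM). Appendix \ref{app:curv} proves splitting with $N=\lfloor e^{2\kappa t}\rfloor$ for diffusions on compact manifolds with Bakry--\'Emery curvature at least $\kappa$.
\end{enumerate}

\subsection{Related Works}
The mean bounds in \cite{B2} control the class $\{Kf\}$ through its smoothness and the intrinsic dimension of the data. Work on smoothed empirical measures, such as \cite{GGNP}, treats particular metrics. These results apply at any noise level and can be much stronger than \eqref{eq:goal} for the classes they cover. Our comparison applies to all classes at once, so it transfers any i.i.d.\ bound on an expected supremum to reused data.

The closest dimension-free results are strong data processing inequalities,
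$\mathrm{KL}(\nu K\|Q)\leq N^{-1}\mathrm{KL}(\nu\|P)$ for all $\nu$. For $\alpha$-strongly log-concave data and Gaussian noise this holds with $N=1+\alpha\sigma^2$; see \cite{CCSW,KO}. For finite Markov chains, Caputo, M\"unch and Salez \cite{CMS} derive such inequalities from coupling conditions on a kernel and its adjoint, and our Assumption \ref{ass:lip} is of the same two-sided type. By duality, the entropy inequality is equivalent to the moment generating function (MGF) bound
\begin{equation}\label{eq:mgf}
\E\exp\big(Kf(X)\big)\leq\E\exp\Big(\frac1N\sum_{j=1}^Nf(Z_j)\Big)\quad\text{for all bounded }f.
\end{equation}
Splitting implies \eqref{eq:mgf} by Jensen's inequality; sums of independent variables are used in this way in \cite{DKS,KN}. The converse fails by Theorem \ref{thm:sharp}. This contrasts with sub-Gaussian vectors, for which MGF domination does give convex domination up to a constant \cite{vH,ST}. Those results, and Harg\'e's inequality \cite{Har}, compare a random vector with a Gaussian one, whereas we compare two random measures. Table \ref{tab} summarizes the differences.

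\begin{table}[ht]
\centering\footnotesize
\caption{Results on data averaged over noise.}\label{tab}
\begin{tabular}{|l|c|c|c|}
\hline
Method&Functions covered&\makecell{Compares with\\fresh samples}&\makecell{Informative at\\small noise}\\
\hline\hline
Theorems \ref{thm:gauss} and \ref{thm:compare}&every class&yes&no (Theorem \ref{thm:sharp})\\
\hline
Generalized McDiarmid \cite{B2}&smooth parameterized classes&no&yes\\
\hline
Smoothed empirical measures \cite{GGNP}&particular metrics&no&yes\\
\hline
Entropy contraction \cite{CCSW,KO}&one function at a time&yes&yes\\
\hline
\end{tabular}
\end{table}

In statistics the Gaussian example is known as data thinning \cite{NDGW}. In economics, independent signals about a common state are studied by He, Sandomirskiy and Tamuz \cite{HST}, who give an explicit description for two signals and a binary state. For laws with prescribed overlapping marginals there is Kellerer's dual criterion \cite{Kel}, and the sufficient condition of Gladkov, Kolesnikov and Zimin \cite{GKZ} that the densities be uniformly close to constants. Theorem \ref{thm:orlicz} weakens that condition for three variables. Theorem \ref{thm:glue} also covers pair laws that are nearly singular with respect to the product of their marginals, which is the usual situation in high dimension.

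Two ingredients of our main proof are familiar: coupling diffusions through a state-dependent cross-covariance \cite{CL}, and matrix fields that satisfy an integration by parts identity, as Stein kernels do \cite{Fat}. The new step is to choose the cross-covariance so that a prescribed pair law is stationary, and then to impose many such choices simultaneously.

\section{A Splitting Theorem via Correlated Diffusions}
We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. Our main hypothesis on a pair law is the following.

\begin{assumption}\label{ass:lip}
Let $\pi$ be a probability measure on $\R^d\times\R^{d'}$ with marginals $P,Q$, and let $L,L'\geq0$.
\begin{enumerate}
\item Smoothness: $\pi$, $P$ and $Q$ have positive $C^\infty$ densities, denoted by $\pi$, $p$ and $q$.
\item Forward representation: $(X,T(X,Y))\sim\pi$ for some $Y$ independent of $X\sim P$ and some measurable $T$ that is $L$-Lipschitz in its first argument.
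\item Backward representation: $(T'(Z,Y'),Z)\sim\pi$ for some $Y'$ independent of $Z\sim Q$ and some measurable $T'$ that is $L'$-Lipschitz in its first argument.
\end{enumerate}
\end{assumption}

A standard Gaussian pair with correlation $\rho\in(-1,1)$ has $L=L'=|\rho|$. In general, $\sqrt{LL'}$ plays the role of a correlation coefficient.

\begin{theorem}\label{thm:glue}
Consider a connected graph on a finite set $\cV$ with at least two vertices. For $a\in\cV$ let $P_a$ be a law on $\R^{d_a}$. For each edge $ab$ let $\pi_{ab}$ be a coupling of $P_a$ and $P_b$ that satisfies Assumption \ref{ass:lip} with constants $L_{ab},L_{ba}$.
\begin{enumerate}
\item Suppose the graph is a tree. Let $(R_{ab})_{a,b\in\cV}$ be a correlation matrix with $0<R_{ab}<1$ and $L_{ab}L_{ba}\leq R_{ab}^2$ on every edge. Then there is a random vector $(X^a)_{a\in\cV}$ such that $(X^a,X^b)\sim\pi_{ab}$ on every edge, and such that the $X^a$, $a\in J$, are mutually independent whenever $(R_{ab})_{a,b\in J}$ is an identity matrix.
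\item Suppose the graph is complete, and the matrix $\Theta$ with zero diagonal and entries $\Theta_{ab}=(L_{ab}+L_{ba})/2$ satisfies $\|\Theta\|<1$. Then there is a random vector with $(X^a,X^b)\sim\pi_{ab}$ for all $a\neq b$.
\end{enumerate}
In particular, a law satisfying Assumption \ref{ass:lip} is $N$-splittable whenever $NLL'\leq1$.
\end{theorem}

\begin{remark}
The constant $1$ in part 2 is optimal, because scalar Gaussian pairs with correlations $-\Theta_{ab}$ have no joint law when $\|\Theta\|>1$.
\end{remark}

To prove the theorem we run a stationary Langevin diffusion at each vertex. Its generator, for a density $p$, is $\cL_p\coloneqq\Delta+\nabla\log p\cdot\nabla$. We are free to correlate the driving Brownian motions. The next lemma shows that a small correlation, depending only on the positions at the two ends of an edge, produces the desired law on that edge. These correlations can be imposed together as soon as one block matrix is positive definite.

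\begin{lemma}\label{lem:pair}
Under Assumption \ref{ass:lip}, suppose $\rho\coloneqq(L+L')/2<1$. For $\epsilon\in(0,1)$ there are smooth fields $\Gamma_\epsilon(x,z)$ of $d\times d'$ matrices, with $\|\Gamma_\epsilon\|\leq(1-\epsilon)\rho$, that have the following property. Define
\[
\cL_\epsilon\coloneqq\cL_p+\cL_q+2\sum_{i,j}(\Gamma_\epsilon)_{ij}\,\partial_{x_i}\partial_{z_j}\,,
\]
where $\cL_p$ acts on $x$ and $\cL_q$ on $z$. If $\nu_\epsilon$ are couplings of $P$ and $Q$ with $\int\cL_\epsilon f\,d\nu_\epsilon=0$ for all $f\in C_c^\infty$, then $\nu_\epsilon\to\pi$ weakly as $\epsilon\to0$.
\end{lemma}

\begin{proof}
\emph{Step 1: two continuity equations.} Let $k=\pi/p$ and $k'=\pi/q$ be the conditional densities. By Rademacher's theorem we may define
\[
C_{ij}(x,z)\coloneqq\E\big[\partial_{x_i}T_j(X,Y)\,\big|\,X=x,\ T(X,Y)=z\big]\,,\qquad\|C\|\leq L\,.
\]
For $\varphi\in C_c^\infty$ the function $x\mapsto\varphi(x,T(x,Y))$ is Lipschitz with compact support. Hence
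\[
\iint\Big(\partial_{x_i}\varphi+\sum_jC_{ij}\partial_{z_j}\varphi\Big)k\,dx\,dz=\E\int\partial_{x_i}\big[\varphi(x,T(x,Y))\big]\,dx=0\,.
\]
The same argument applied to $T'$ gives a field $C'$ of $d'\times d$ matrices with $\|C'\|\leq L'$. With divergences taken row by row, we have shown that, as distributions,
\begin{equation}\label{eq:cont}
\nabla_xk+\dv_z(kC)=0\,,\qquad\nabla_zk'+\dv_x(k'C')=0\,.
\end{equation}

\emph{Step 2: smoothing.} Let $\psi_\epsilon\geq0$ be a standard compactly supported mollifier on $\R^{d+d'}$. Set
\[
k_\epsilon\coloneqq k*\psi_\epsilon\,,\qquad C_\epsilon\coloneqq(1-\epsilon)\frac{(kC)*\psi_\epsilon}{k_\epsilon}\,.
\]
Define $C'_\epsilon$ in the same way, and let $\Gamma_\epsilon\coloneqq(C_\epsilon+C_\epsilon'^{\top})/2$. These fields are smooth, $\Gamma_\epsilon$ obeys the stated bound, and $C_\epsilon\to C$, $C'_\epsilon\to C'$ almost everywhere. Consider the residual vector field
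\[
r_\epsilon\coloneqq\Big(\frac{\nabla_xk+\dv_z(kC_\epsilon)}{k}\,,\ \frac{\nabla_zk'+\dv_x(k'C'_\epsilon)}{k'}\Big)\,.
\]
Mollifying \eqref{eq:cont} gives $(1-\epsilon)\nabla_xk_\epsilon+\dv_z(k_\epsilon C_\epsilon)=0$. The first component of $r_\epsilon$ therefore equals
\[
\nabla_x\log k-(1-\epsilon)\nabla_x\log k_\epsilon+C_\epsilon\big(\nabla_z\log k-\nabla_z\log k_\epsilon\big)\,.
\]
The second component is analogous. Since $k,k'$ are smooth and positive, $r_\epsilon\to0$ locally uniformly. By the product rule,
\begin{equation}\label{eq:divform}
\cL_\epsilon f=\frac1\pi\dv(\pi A_\epsilon\nabla f)-r_\epsilon\cdot\nabla f\,,\qquad A_\epsilon\coloneqq\begin{pmatrix}I&C_\epsilon'^{\top}\\C_\epsilon^\top&I\end{pmatrix}.
\end{equation}
We have $\|A_\epsilon\|\leq3$ and $\xi\cdot A_\epsilon\xi\geq(1-\rho)|\xi|^2$. The almost everywhere limit $A$ obeys the same bounds.

\emph{Step 3: identification of the limit.} By elliptic regularity, $\nu_\epsilon=h_\epsilon\pi$ with $h_\epsilon\geq0$ smooth. By \eqref{eq:divform},
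\begin{equation}\label{eq:weak}
\int\big(\nabla h_\epsilon\cdot A_\epsilon\nabla f+h_\epsilon r_\epsilon\cdot\nabla f\big)\,d\pi=0\quad\text{for all }f\in C_c^\infty\,.
\end{equation}
On each ball this is a divergence form equation whose ellipticity and coefficient bounds do not depend on $\epsilon$. Harnack's inequality \cite[Theorem 8.20]{GT} gives $\sup_Bh_\epsilon\leq c_B\inf_Bh_\epsilon\leq c_B/\pi(B)$ for each ball $B$. Taking $f=\chi^2h_\epsilon$ in \eqref{eq:weak}, with $\chi$ a smooth cutoff, then bounds $h_\epsilon$ in $H^1_{\rm loc}$.

Thus any sequence $\epsilon\to0$ has a subsequence along which $h_\epsilon\to h\geq0$ weakly in $H^1_{\rm loc}$ and strongly in $L^2_{\rm loc}$. The couplings of $P$ and $Q$ form a tight family, so $\int h\,d\pi=1$. Passing to the limit in \eqref{eq:weak} gives $\int\nabla h\cdot A\nabla f\,d\pi=0$, and this extends to compactly supported $f\in H^1$. Choose $f=\chi^2/(1+h)$ and put $w=\log(1+h)$. We obtain
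\[
(1-\rho)\int\chi^2|\nabla w|^2d\pi\leq2\int\chi\,\nabla w\cdot A\nabla\chi\,d\pi\,,
\]
and so $\|\chi\nabla w\|_{L^2(\pi)}\leq6\sup|\nabla\chi|/(1-\rho)$. Let $\chi\uparrow1$ with $\sup|\nabla\chi|\to0$. It follows that $h$ is constant, hence $h=1$, which proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:glue}]
\emph{Step 1: the covariance field.} We construct a smooth positive definite block matrix $\Sigma(x)$, $x=(x_a)_{a\in\cV}$, such that
\begin{equation}\label{eq:blocks}
\Sigma_{aa}=I\,,\qquad\Sigma_{ab}(x)=\Gamma^{ab}_\epsilon(x_a,x_b)\ \text{ on every edge},
\end{equation}
where $\Gamma_\epsilon^{ab}=(\Gamma_\epsilon^{ba})^\top$ comes from Lemma \ref{lem:pair} applied to $\pi_{ab}$. In part 2, \eqref{eq:blocks} specifies all of $\Sigma$, and $v\cdot\Sigma v\geq(1-\|\Theta\|)|v|^2$.

In part 1, enlarge the constants so that $L_{ab}L_{ba}=R_{ab}^2$. Multiplying each variable $x_a$ by a scalar $c_a>0$ multiplies $L_{ab}$ by $c_b/c_a$. Since the graph is a tree, we may therefore assume that $L_{ab}=L_{ba}=R_{ab}$ on every edge. Put $D_{ab}=\Gamma_\epsilon^{ab}/R_{ab}$, so that $\|D_{ab}\|\leq1-\epsilon$. Fix $x$ and a root $o$. With independent standard Gaussian vectors $\zeta_a$, define $\xi_o=\zeta_o$ and
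\[
\xi_b=D_{ab}^\top\xi_a+(I-D_{ab}^\top D_{ab})^{1/2}\zeta_b\quad\text{when $b$ is a child of $a$}.
\]
The covariance $S(x)$ of $(\xi_a)$ is smooth and positive definite, with $S_{aa}=I$ and with $S_{ab}=D_{ab}$ on edges. Set $\Sigma_{ab}\coloneqq R_{ab}S_{ab}$ for all $a,b$. Then \eqref{eq:blocks} holds, and $\Sigma_{ab}=0$ whenever $R_{ab}=0$. If $\gamma\sim\mathcal N(0,R)$ and $u=(\gamma_av_a)_a$, then $v\cdot\Sigma v=\E[u\cdot Su]\geq\lambda_{\min}(S)|v|^2$. So $\Sigma$ is positive definite.

\emph{Step 2: the diffusion.} Let $p_a$ be the density of $P_a$ and let $W$ be a standard Brownian motion. Starting from an independent $X_0\sim\prod_aP_a$, solve
\begin{equation}\label{eq:sde}
dX_t^a=\nabla\log p_a(X_t^a)\,dt+\sqrt2\,dB_t^a\,,\qquad dB_t=\Sigma(X_t)^{1/2}\,dW_t\,.
\end{equation}
The coefficients are smooth, so a solution exists up to an explosion time. After that time, continue $B$ by $dB_t=dW_t$. By \eqref{eq:blocks} and L\'evy's characterization, each $B^a$ is a standard Brownian motion. The Langevin equation for a smooth positive probability density has a pathwise unique solution, which does not explode and preserves that density. (Non-explosion holds because the weighted volume is finite; see \cite[Theorem 11.8]{Gri}.) Hence \eqref{eq:sde} does not explode, $X^a$ is a function of $(X_0^a,B^a)$, and $X_t^a\sim P_a$ for all $t$.

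For a set $J$ as in part 1, the process $(B^a)_{a\in J}$ is itself a standard Brownian motion, independent of $X_0$. Therefore $(X_t^a)_{a\in J}\sim\prod_{a\in J}P_a$ for all $t$.

\emph{Step 3: the limit law.} The measures $\Pi_{\epsilon,\tau}=\tau^{-1}\int_0^\tau\mathrm{Law}(X_t)\,dt$ have marginals $P_a$, so they are tight. Let $\Pi_\epsilon$ be a limit point as $\tau\to\infty$. Fix an edge and let $f(x_a,x_b)\in C_c^\infty$. By \eqref{eq:blocks}, the generator of \eqref{eq:sde} acts on $f$ as the operator $\cL_\epsilon$ of that edge. It\^o's formula gives
\[
\Big|\int\cL_\epsilon f\,d\Pi_{\epsilon,\tau}\Big|\leq2\sup|f|/\tau\,,
\]
and so $\int\cL_\epsilon f\,d\Pi_\epsilon=0$. By Lemma \ref{lem:pair}, any limit point of $\Pi_\epsilon$ as $\epsilon\to0$ has edge marginals $\pi_{ab}$. The product marginals on the sets $J$ survive both limits. This proves parts 1 and 2.

For the last assertion, let $N\geq2$ and apply part 1 to a star with $N$ leaves. Take for $R$ the correlation matrix of $(N^{-1/2}\sum_j\gamma_j,\gamma_1,\dots,\gamma_N)$, where the $\gamma_j$ are i.i.d.\ standard Gaussians.
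\end{proof}

\subsection{Splitting via Orlicz Norms}
Our second criterion uses no Lipschitz structure. For $r\geq1$ let $\|U\|_{\Phi_r}\coloneqq\inf\{s>0:\E\exp(|U/s|^r)\leq2\}$. We call a random vector $X$ sub-Gaussian if $\|X\|_{\Phi_2}<\infty$.

\begin{theorem}\label{thm:orlicz}
There is a universal constant $\epsilon_0\in(0,1)$ with the following property. Let $P_1,P_2,P_3$ be laws on Euclidean spaces. For $a<b$ let $\pi_{ab}$ be a coupling of $P_a$ and $P_b$ with density $\ell_{ab}$ relative to $P_a\times P_b$. Suppose that $\|\log\ell_{ab}\|_{\Phi_1}\leq\epsilon_0$ under $P_a\times P_b$. Then some law has the three pair marginals $\pi_{ab}$.
\end{theorem}

The proof is in Appendix \ref{app:orlicz}. Taking $\pi_{12}=\pi_{13}=\pi$ and $\ell_{23}=1$ gives a criterion for $2$-splittability.

\subsection{Splitting under Gaussian Noise}
We need two elementary closure properties.

\begin{lemma}\label{lem:closure}
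Weak limits of $N$-splittable laws are $N$-splittable. If $X\to X'\to Z$ is a Markov chain, $(X,X')$ is $N_1$-splittable and $(X',Z)$ is $N_2$-splittable, then $(X,Z)$ is $N_1N_2$-splittable.
\end{lemma}
\begin{proof}
For the first claim, the laws of the splittings are tight, and any limit point is a splitting. For the second, split $X$ into $X'_1,\dots,X'_{N_1}$. Then split each $X'_i$ using independent randomness.
\end{proof}

For $X\sim P$ on $\R^d$ and an independent standard Gaussian $Y$, let $N(P,\sigma)$ be the supremum of the $N$ for which $(X,X+\sigma Y)$ is $N$-splittable. Every pair is $1$-splittable, so $N(P,\sigma)$ is nondecreasing in $\sigma$ by Lemma \ref{lem:closure}. We call $P$ \emph{$\alpha$-strongly log-concave}, $\alpha>0$, if it has a density $e^{-V}$ on an affine subspace, with $V-\alpha|x|^2/2$ convex and possibly infinite.

\begin{theorem}\label{thm:gauss}
The following hold in every dimension and for every $\sigma>0$.
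\begin{enumerate}
\item If $P$ is $\alpha$-strongly log-concave, then $N(P,\sigma)\geq\lfloor1+\alpha\sigma^2\rfloor$.
\item If $v>0$ and $\|\Cov(X\mid X+\sqrt{2v}\,Y=u)\|\leq v$ for all $u$, then $N(P,\sigma)\geq\lfloor\sigma^2/(4v)\rfloor$.
\item If $X$ is sub-Gaussian, then with a universal constant $c>0$,
\[
\frac{c\,\sigma^2}{\|X\|_{\Phi_2}^2}\leq N(P,\sigma)\leq1+\frac{\sigma^2}{\|\Cov X\|}\,.
\]
\item If $X$ is not sub-Gaussian, then $N(P,\sigma)=1$.
\end{enumerate}
\end{theorem}

\begin{remark}
Part 2 applies with $v=1$ whenever $X$ has independent coordinates in $[-1,1]$, since the coordinates remain independent after conditioning. For the uniform law on $\{-1,1\}^d$ we get $\lfloor\sigma^2/4\rfloor\leq N(P,\sigma)\leq1+\sigma^2$ for all $d$. Parts 3 and 4 show that the sub-Gaussian assumption made for DSM in \cite{B2} is exactly the condition for splitting at some noise level.
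\end{remark}

\begin{proof}
First let $P$ have a smooth density $e^{-V}$ on $\R^d$, with bounded Hessian and $\nabla^2V\succeq\alpha I$. The map $T(x,y)=x+\sigma y$ gives $L=1$. For the backward representation, use one Brownian motion to solve, for all $z$,
\[
dU_t^z=-\big[\nabla V(U_t^z)+\sigma^{-2}(U_t^z-z)\big]dt+\sqrt2\,dW_t\,,\qquad U_0^z=0\,.
\]
The distance $\delta_t=|U_t^z-U_t^{z'}|$ satisfies $\dot\delta_t\leq-(\alpha+\sigma^{-2})\delta_t+\sigma^{-2}|z-z'|$ for almost every $t$. So $z\mapsto U_t^z$ is Lipschitz with constant $L'=1/(1+\alpha\sigma^2)$. As $t\to\infty$, $U_t^z$ converges in law to the conditional law of $X$ given $X+\sigma Y=z$. By the Arzel\`a--Ascoli theorem these random maps are tight for locally uniform convergence, and any limit point is a backward representation with constant $L'$. Theorem \ref{thm:glue} now gives part 1 for such $P$.

For general $P$, let $X_s=X+\sqrt s\,G$ with $G$ an independent standard Gaussian. Its density $e^{-V_s}$ is smooth and positive, and differentiation gives
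\begin{equation}\label{eq:tweedie}
\nabla^2V_s(u)=s^{-1}I-s^{-2}\Cov(X\mid X_s=u)\preceq s^{-1}I\,.
\end{equation}

\emph{Part 1.} The Brascamp--Lieb inequality bounds the covariance in \eqref{eq:tweedie} by $(\alpha+s^{-1})^{-1}I$. Thus $\nabla^2V_s\succeq\alpha(1+\alpha s)^{-1}I$. By the smooth case, $(X_s,X_s+\sigma\sqrt{1+\alpha s}\,Y)$ is $\lfloor1+\alpha\sigma^2\rfloor$-splittable. Let $s\to0$ and use Lemma \ref{lem:closure}.

\emph{Part 2.} We may assume $\sigma^2>2v$. By \eqref{eq:tweedie}, $\nabla^2V_{2v}\succeq(4v)^{-1}I$. Apply the smooth case to $X_{2v}$ with noise variance $\sigma^2-2v$, and then Lemma \ref{lem:closure} with $N_1=1$.

\emph{Part 3.} In an $N$-splitting, $\E[N^{-1}\sum_jZ_j\mid X]=X$. Hence $\Cov X\preceq N^{-1}(\Cov X+\sigma^2I)$, which is the upper bound.

For the lower bound we may assume $\|X\|_{\Phi_2}>0$. Put $\beta=2/\epsilon_0$ and $\sigma_0=(2\beta+3)\|X\|_{\Phi_2}$. We claim that $N(P,\sigma_0)\geq2$. Rescale so that $\sigma_0=1$, and let $\gamma$ be the standard Gaussian measure. Define $g(x,z)=e^{x\cdot z-|x|^2/2}$ and $\bar g(z)=\E g(X,z)$. Then $dQ/d\gamma=\bar g$, and the law of $(X,X+Y)$ has density $\ell=g/\bar g$ relative to $P\times Q$. For $r\notin(0,1)$ with $|r|\leq2\beta+2$, Jensen's inequality gives
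\[
E_\gamma[\bar g^{\,r}]\leq E_{P\times\gamma}[g^r]=\E\,e^{r(r-1)|X|^2/2}\leq2\,.
\]
By Cauchy--Schwarz, $E_{P\times Q}[\ell^{\pm\beta}]=E_{P\times\gamma}[g^{\pm\beta}\bar g^{\,1\mp\beta}]\leq2$. Therefore $E_{P\times Q}[e^{\beta|\log\ell|}]\leq4$, and so $\|\log\ell\|_{\Phi_1}\leq2/\beta=\epsilon_0$. Theorem \ref{thm:orlicz} proves the claim.

Next we iterate. Let $(X,Z_1,Z_2)$ be a splitting at noise level $\sigma_0$, and let $G,G'$ be standard Gaussians independent of it and of each other. Then
\[
\big(X+\sqrt s\,G,\ Z_1+\sqrt s\,(G+G'),\ Z_2+\sqrt s\,(G-G')\big)
\]
is a $2$-splitting of $X_s$ with noise variance $s+\sigma_0^2$. By Lemma \ref{lem:closure} and induction, $N(P,\sigma)\geq2^k$ whenever $\sigma^2\geq(2^k-1)\sigma_0^2$. Hence $N(P,\sigma)\geq\sigma^2/(2\sigma_0^2)$.

\emph{Part 4.} In a $2$-splitting, $Z_1-Z_2=(Z_1-X)-(Z_2-X)$ is a difference of two Gaussian vectors, so it is sub-Gaussian. By independence and Fubini's theorem, $Z_1-z$ is sub-Gaussian for some $z$. Then so is $X=Z_1-(Z_1-X)$.
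\end{proof}

\section{ULLN and Stochastic Optimization}
We return to a general measurable noising map $T$, with $X$ and $Z=T(X,Y)$ taking values in Euclidean spaces. Let $\pi$ be the law of $(X,Z)$. Function classes are nonempty and countable.

\subsection{Comparison with Fresh Samples}
\begin{theorem}\label{thm:compare}
Suppose $\pi$ is $N$-splittable. Let the $X_i$ be i.i.d.\ with law $P$ and the $Z_l$ i.i.d.\ with law $Q$. For every $n$, every $\cF\subset L^1(Q)$ and every nondecreasing convex $\Psi:\R\to\R$,
\begin{equation}\label{eq:compare}
\E\,\Psi\Big(\sup_{f\in\cF}\frac1n\sum_{i=1}^nKf(X_i)\Big)\leq\E\,\Psi\Big(\sup_{f\in\cF}\frac1{nN}\sum_{l=1}^{nN}f(Z_l)\Big)\,,
\end{equation}
where $\Psi(\infty)\coloneqq\sup\Psi$. Conversely, if \eqref{eq:compare} holds with $n=1$ and $\Psi(t)=t$ for all finite classes of bounded continuous functions, then $\pi$ is $N$-splittable.
\end{theorem}

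\begin{remark}
Replacing $f$ by $\pm(f-E_Q[f])$, minus any penalty depending on $f$, gives centered, two-sided and localized versions. For Gaussian noise the exchange rate is thus exactly $N(P,\sigma)$. The splitting depends on $P$, but it is used only in the proof. The left side of \eqref{eq:compare} involves just the data and the known noise.
\end{remark}

\begin{proof}
Take $n$ independent splittings $(X_i,Z_{i,1},\dots,Z_{i,N})$. The $nN$ variables $Z_{i,j}$ are i.i.d.\ with law $Q$, and
\[
\E\Big[\frac1{nN}\sum_{i,j}f(Z_{i,j})\,\Big|\,X_1,\dots,X_n\Big]=\frac1n\sum_iKf(X_i)\,.
\]
The conditional Jensen inequality gives \eqref{eq:compare}.

For the converse, let $K_x$ be the law of $T(x,Y)$ and let $\widehat Q=N^{-1}\sum_j\delta_{Z_j}$. View $K_X$ and $\widehat Q$ as random probability measures on the one-point compactification of the space of $Z$. Such measures form a compact convex metrizable set. Every continuous convex function on this set is a uniform limit of finite maxima of functionals $\nu\mapsto\int f\,d\nu$. So $K_X$ is dominated by $\widehat Q$ in convex order. By Strassen's theorem \cite{Str}, they have a coupling with $\E[\widehat Q\mid K_X]=K_X$. Using independent randomness, draw $X$ from its conditional law given $K_X$, and list the atoms of $\widehat Q$, with multiplicity, in uniformly random order. The result is an $N$-splitting.
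\end{proof}

\subsection{Concentration Inequalities for Finite Reuse}
Now let all the $X_i$ and $Y_{i,j}$ in \eqref{eq:ulln} be independent. With independent uniform signs $\varepsilon_l$, define
\[
\widehat\cR_{\cF,k}(z)\coloneqq\E\sup_{f\in\cF}\frac1k\sum_{l=1}^k\varepsilon_lf(z_l)\,,\qquad\cR_{\cF,Q,k}\coloneqq E_{Q^k}[\widehat\cR_{\cF,k}]\,.
\]

\begin{theorem}\label{thm:finite}
If $\pi$ is $N$-splittable and $\cF\subset L^1(Q)$, then
\begin{equation}\label{eq:mean}
\E[\phi_\pm]\leq2\cR_{\cF,Q,nN}+2\,\E\big[\widehat\cR_{\cF,nm}\big((T(X_i,Y_{i,j}))_{i,j}\big)\big]\,.
\end{equation}
Suppose also that the functions take values in $[0,1]$, and that $f^*_{n,m}$ minimizes the empirical average up to $\epsilon^{\rm opt}$. Define
\[
r\coloneqq2\cR_{\cF,Q,nN}+2\sup_z\widehat\cR_{\cF,nm}(z)\,,\qquad n_{\rm eff}\coloneqq\frac{nmN}{m+N}\,.
\]
Then for every $\epsilon>0$,
\[
\mathbb P(\phi_\pm\geq r+\epsilon)\leq e^{-2n_{\rm eff}\epsilon^2}\,,\qquad
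\mathbb P\Big(E_Q[f^*_{n,m}]-\inf_{f\in\cF}E_Q[f]\geq2r+2\epsilon+\epsilon^{\rm opt}\Big)\leq e^{-2n_{\rm eff}\epsilon^2}\,.
\]
\end{theorem}

\begin{remark}
Up to constants, any distribution-free Rademacher bound thus holds with $n$ replaced by $n\min\{m,N\}$. In such bounds, the first $N$ passes over the data count as fresh data.
\end{remark}

\begin{proof}
We have $\phi_\pm\leq U+U'$, where
\[
U=\sup_f\pm\frac1{nm}\sum_{i,j}\big(f(T(X_i,Y_{i,j}))-Kf(X_i)\big)\,,\qquad U'=\sup_f\pm\frac1n\sum_i\big(Kf(X_i)-E_Q[f]\big)\,.
\]
Given the $X_i$, the summands in $U$ are independent and centered. Symmetrization bounds $\E U$ by the second term of \eqref{eq:mean}; this step follows \cite{B2}. Theorem \ref{thm:compare}, followed by symmetrization, bounds $\E U'$ by the first term.

In the bounded case let $\lambda>0$. The MGF form of McDiarmid's inequality gives
\[
\E[e^{\lambda U}\mid X_1,\dots,X_n]\leq\exp\Big(2\lambda\sup\widehat\cR_{\cF,nm}+\frac{\lambda^2}{8nm}\Big)\,,\qquad
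\E[e^{\lambda U'}]\leq\exp\Big(2\lambda\cR_{\cF,Q,nN}+\frac{\lambda^2}{8nN}\Big)\,.
\]
For the second bound we first applied \eqref{eq:compare} with $\Psi(t)=e^{\lambda t}$. Therefore $\E e^{\lambda\phi_\pm}\leq\exp(\lambda r+\lambda^2/(8n_{\rm eff}))$. By Cauchy--Schwarz, the same holds for $(\phi_++\phi_-)/2$. The excess risk is at most $\phi_++\phi_-+\epsilon^{\rm opt}$, so both claims follow from Chernoff's bound.
\end{proof}

\subsection{Sharpness, and Failure for Masking Noise}
Let $e_n^{\rm reuse}(\cF)$ be the left side of \eqref{eq:goal}, and let $e_M^{\rm fresh}(\cF)$ be its right side with $M$ samples in place of $nN$.

\begin{theorem}\label{thm:sharp}
Fix positive integers $n$ and $M$. In each case below there are classes $\cF_d$ of indicator functions with $e_n^{\rm reuse}(\cF_d)\to1$ as $d\to\infty$ and with the stated bound on $e_M^{\rm fresh}$.
\begin{enumerate}
\item Let $P=\mathcal N(0,I_d)$ and $Z=X+\sigma Y$ with $Y$ standard Gaussian. Then $\limsup_de_M^{\rm fresh}(\cF_d)\leq n\lfloor1+\sigma^2\rfloor/M$.
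\item Let $P$ be uniform on $\{-1,1\}^d$ and fix an integer $N\geq2$. Form $Z$ by keeping each coordinate independently with probability $1/N$ and setting the others to zero. Then \eqref{eq:mgf} holds, yet $\limsup_de_M^{\rm fresh}(\cF_d)\leq n/M$.
\end{enumerate}
\end{theorem}

\begin{remark}
By part 1, no dimension-free comparison holds with more than $n\lfloor1+\sigma^2\rfloor$ fresh samples. In particular, for $\sigma<1$ there is no gain that is uniform over classes and dimensions. By part 2, the MGF bound \eqref{eq:mgf} does not imply \eqref{eq:goal}, even up to a universal constant.
\end{remark}

\begin{proof}
\emph{Part 1.} Let $N=\lfloor1+\sigma^2\rfloor$ and choose $b\in(0,1)$ with $(N+1)b^2>1+\sigma^2$. Let $\cF_d$ consist of the indicators of unions of $n$ half-spaces $\{z:u\cdot z>b\sqrt d\}$, with each $u$ in a countable dense set of unit vectors. Then $\sup_fE_Q[f]\to0$. Since $|X_i|/\sqrt d\to1$ in probability, choosing directions close to the $X_i/|X_i|$ shows that $e_n^{\rm reuse}\to1$.

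If $N+1$ fresh points lie in one half-space, their sum has squared norm greater than $(N+1)^2b^2d$. For each of the finitely many choices of $N+1$ indices, this squared norm divided by $d$ converges in probability to $(N+1)(1+\sigma^2)<(N+1)^2b^2$. So with probability tending to one, every union contains at most $nN$ fresh points.

\emph{Part 2.} Let $\theta_S$ be the probability that the kept set is $S$, and let $X_S$ be the resulting vector. Finner's inequality \cite{Fin} states that $\E\prod_Sg_S(X_S)^{w_S}\leq\prod_S(\E g_S(X_S))^{w_S}$ for positive $g_S$ and weights $w_S\geq0$ with $\sum_{S\ni i}w_S\leq1$ for every $i$. Take $w_S=N\theta_S$ and $g_S=e^{f/N}$. The inequality of arithmetic and geometric means then gives $\E e^{Kf(X)}\leq(E_Q[e^{f/N}])^N$, which is \eqref{eq:mgf}.

Say that $z$ agrees with $x$ if $z_i=x_i$ whenever $z_i\neq0$. Let $\cF_d$ consist of the indicators that $z$ agrees with at least one of $n$ given sign vectors. Each has $E_Q[f]\leq n(1-\frac1{2N})^d$. Choosing the sign vectors to be the data gives $e_n^{\rm reuse}\to1$. Two fresh points agree with a common sign vector with probability $(1-\frac1{2N^2})^d$. So with probability tending to one, each $f$ equals one at no more than $n$ fresh points.
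\end{proof}

\section{Application to Score-Based Generative Models}\label{sec:dsm}
Fix weights $\eta_l>0$, signal strengths $a_l>0$ and noise strengths $\sigma_l>0$ for finitely many timesteps $l$. With $Y$ standard Gaussian, the DSM objective \cite{Vin} for score models $s_l^\theta:\R^d\to\R^d$ is
\[
g_\theta(x,y)=\sum_l\eta_l\big|s_l^\theta(a_lx+\sigma_ly)+y/\sigma_l\big|^2\,.
\]
This is the objective studied in \cite{B2}. It depends on more than the noisy points, but averaging over the noise removes the extra dependence. Let $Q_l$ be the law of $a_lX+\sigma_lY$, and let
\[
f_l^\theta\coloneqq|s_l^\theta|^2+2\dv s_l^\theta
\]
be Hyv\"arinen's score matching loss \cite{Hyv}. Write $\cF_l=\{f_l^\theta\}_\theta$ and $\mathcal G=\{g_\theta\}_\theta$.

\begin{theorem}\label{thm:dsm}
Suppose $\E|X|^2<\infty$, the parameter set is countable, and each $s_l^\theta$ is Lipschitz. Let $N_l\leq N(P,\sigma_l/a_l)$ be positive integers. If $\theta^*$ minimizes $(nm)^{-1}\sum_{i,j}g_\theta(X_i,Y_{i,j})$ up to $\epsilon^{\rm opt}$, then
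\[
\E\Big[E_{P\times P_Y}[g_{\theta^*}]-\inf_\theta E_{P\times P_Y}[g_\theta]\Big]\leq4\sum_l\eta_l\,\cR_{\cF_l,Q_l,nN_l}+4\,\E\big[\widehat\cR_{\mathcal G,nm}\big((X_i,Y_{i,j})_{i,j}\big)\big]+\epsilon^{\rm opt}\,.
\]
\end{theorem}

\begin{remark}
The second term also appears in \cite{B2}, where it is shown to be $O(\sqrt{k/(nm)})$ for suitable models with $k$ parameters. The first term is the usual Rademacher bound for score matching with $nN_l$ fresh noisy samples at timestep $l$. For sub-Gaussian data one can take $N_l\geq c\sigma_l^2/(a_l\|X\|_{\Phi_2})^2$. For $1$-strongly log-concave data and Ornstein--Uhlenbeck noising, with $a_l=e^{-t_l}$ and $\sigma_l^2=1-e^{-2t_l}$, one can take $N_l=\lfloor e^{2t_l}\rfloor$. The number of equivalent fresh samples then grows exponentially with diffusion time, whatever the architecture.
\end{remark}

\begin{proof}
Let $K_l$ be the averaging operator at timestep $l$. Gaussian integration by parts gives
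\[
\E[g_\theta(x,Y)]=\sum_l\eta_l\big(K_lf_l^\theta(x)+d/\sigma_l^2\big)\,.
\]
Bound the excess risk by $\epsilon^{\rm opt}$ plus the two one-sided uniform deviations over $\mathcal G$. Decompose each deviation as $U+U'$, as in the proof of Theorem \ref{thm:finite}. Conditional symmetrization gives $\E U\leq2\E\widehat\cR_{\mathcal G,nm}$. By the identity above,
\[
U'\leq\sum_l\eta_l\sup_{f\in\cF_l}\pm\frac1n\sum_i\big(K_lf(X_i)-E_{Q_l}[f]\big)\,.
\]
The pair $(X,a_lX+\sigma_lY)$ is $N_l$-splittable. Theorem \ref{thm:compare} and symmetrization bound the mean of the $l$th supremum by $2\cR_{\cF_l,Q_l,nN_l}$.
\end{proof}

\section{Conclusion}
The value of a reused sample, uniformly over function classes, is the number of independent noisy copies into which it can be split. Under Gaussian noise this number is at least $\lfloor1+\alpha\sigma^2\rfloor$ for $\alpha$-strongly log-concave data, with equality for $\mathcal N(0,\alpha^{-1}I)$. It grows like $\sigma^2$ for every nondegenerate sub-Gaussian law and equals one for laws that are not sub-Gaussian. We have not determined it up to universal constants for each individual law in high dimension. In particular, we do not know whether a logarithmic Sobolev inequality can replace strong log-concavity.

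\appendix
\section{Proof of the Orlicz-Norm Criterion}\label{app:orlicz}
Here we prove Theorem \ref{thm:orlicz}. On finite spaces the task is to decompose a weighted tripartite graph into triangles. The linear correction in Step 3 is in the spirit of \cite{BD,GKZ}. We write $\epsilon$ for $\epsilon_0$, take it sufficiently small and at most $1/12$, and set $\Lambda=1/\epsilon$. Terms $o(1)$ tend to zero with $\epsilon$, uniformly in everything else.

\begin{proof}
\emph{Reduction to finite spaces.} The function $t\mapsto\max\{t^{1/\epsilon},t^{-1/\epsilon}\}$ is convex. By Jensen's inequality, the hypothesis is preserved when the densities are averaged over products of finite partitions. Given a solution on the cells, spread its mass within each product of cells according to $P_1\times P_2\times P_3$. The resulting laws have marginals $P_a$, so they are tight. Along refining partitions that generate the Borel sets, their pair densities converge in $L^1$ to the $\ell_{ab}$. Any weak limit point is then a solution.

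So let $A_1,A_2,A_3$ be disjoint finite sets of vertices, each carrying positive probability weights $\mu$. An edge joins two vertices in different parts and has weight $w(a,b)=\mu(a)\mu(b)\ell(a,b)$. We must write $w$ as a nonnegative combination of triangles. Call an edge weighting \emph{balanced} if, at every vertex, the total weights toward the two other parts agree. The weighting $w$ is balanced, and subtracting a multiple of a triangle preserves this property.

Put $H=\exp(|\log\ell|/\epsilon)$ and $h(a)=\sum_b\mu(b)H(a,b)$, with the sum over both other parts. By hypothesis, $\sum_{a\in A_i}\mu(a)h(a)\leq4$. By Jensen's inequality, $\ell(a,\cdot)$ has $L^6(\mu)$ norm at most $h(a)^\epsilon$ on each other part. In particular, for a subset $B$ of another part,
\begin{equation}\label{eq:smallset}
\sum_{b\in B}w(a,b)\leq\mu(a)\,h(a)^\epsilon\mu(B)^{1/2}\,.
\end{equation}

\emph{Step 1: heavy vertices.} Call $a$ heavy if $h(a)>\Lambda$, and light otherwise. We remove the heavy vertices in order of decreasing $h$. Each time, we subtract triangles that exhaust the edges at that vertex. We show by induction that the residual weights $\tilde w$ between remaining vertices satisfy
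\begin{equation}\label{eq:invariant}
(1-32\Lambda^{-1/3})\,w\leq\tilde w\leq w\,.
\end{equation}
Suppose the next vertex is $a\in A_1$; the other cases are symmetric. Let $\tilde\mu(a)$ be its residual weight toward either other part. The vertices already removed have mass at most $4/h(a)$ in each part. So \eqref{eq:smallset} and \eqref{eq:invariant} give $\tilde\mu(a)\geq\mu(a)/2$. Let $\kappa_2,\kappa_3$ be the probability vectors $\tilde w(a,\cdot)/\tilde\mu(a)$ on the remaining vertices of $A_2,A_3$.

Call a remaining pair $(b,c)\in A_2\times A_3$ forbidden if $H(b,c)>h(a)^2$. Every remaining $b$ has $h(b)\leq h(a)$, so its forbidden partners have $\mu$-mass at most $1/h(a)$. By \eqref{eq:smallset}, they have $\kappa_3$-mass at most $2h(a)^{\epsilon-1/2}\leq1/4$. The same holds with the parts exchanged.

There is therefore a coupling $\kappa\leq4\,\kappa_2\times\kappa_3$ of $\kappa_2$ and $\kappa_3$ that vanishes on forbidden pairs. Indeed, by the max-flow min-cut theorem it suffices that the allowed pairs in each rectangle $B\times C$ have product mass at least $(s+t-1)/4$, where $s=\kappa_2(B)$ and $t=\kappa_3(C)$. We may assume $s\leq t$ and $t\geq1/2$. The mass is then at least $s(t-1/4)\geq s/4$, which is enough.

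Subtract each triangle $abc$ with weight $\tilde\mu(a)\kappa(b,c)$. This exhausts the edges at $a$. On allowed pairs $\ell(b,c)\geq h(a)^{-2\epsilon}$, so the amount taken from the edge $bc$ is at most
\[
8\,\mu(a)\,\ell(a,b)\,\ell(a,c)\,h(a)^{2\epsilon}\,w(b,c)\,.
\]
Fix a remaining edge $bc$ and let $\tau=\max\{\Lambda,h(b),h(c)\}$. All vertices removed so far have $h\geq\tau$, so those in the third part have mass at most $4/\tau$. Sum the last display over them, and apply H\"older's inequality with exponents $2,6,6,6$. The fraction of $w(b,c)$ used is at most
\[
8\,(4/\tau)^{1/2}\,\tau^{2\epsilon}\,4^{2\epsilon}\leq32\Lambda^{-1/3}\,.
\]
This completes the induction.

\emph{Step 2: bad edges.} Call an edge between light vertices good if $H\leq\Lambda^2$, and bad otherwise. On good edges $|\log\ell|\leq2\epsilon\log\Lambda=o(1)$. The bad neighbors of a light vertex have mass at most $1/\Lambda$ in each part, and the heavy vertices have mass at most $4/\Lambda$. Hence, for each edge $bc$ between light vertices,
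\begin{equation}\label{eq:common}
\mu\{a:\ ab\text{ and }ac\text{ are good}\}\geq1-6/\Lambda\,.
\end{equation}
Exhaust each bad edge $bc$ by spreading its residual weight over these triangles $abc$, in proportion to $\mu(a)$. By \eqref{eq:smallset}, this takes at most $4\Lambda^{\epsilon-1/2}\mu(a)\mu(b)$ from any good edge $ab$. The residual weighting is now $\mu(a)\mu(b)\tilde\ell(a,b)$, where $\tilde\ell=1+o(1)$ on good edges and $\tilde\ell=0$ elsewhere. It is still balanced.

\emph{Step 3: a linear correction.} For a function $F$ on triangles let $\partial F(a,b)=\sum_c\mu(c)F(a,b,c)$, and similarly for the other edges. It remains to solve $\partial F=\tilde\ell$ with $F\geq0$.

Let $\mathcal E$ be the space, with the maximum norm, of edge functions $e$ that vanish off the good edges and for which $\mu(a)\mu(b)e(a,b)$ is balanced. For $e\in\mathcal E$, let $e(a)$ be the $\mu$-average of $e(a,\cdot)$ over either other part. Let $e_0$ be the average of $e(a)$ over any part. Define
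\[
Je(a,b,c)=e(a,b)+e(a,c)+e(b,c)-e(a)-e(b)-e(c)+e_0\,.
\]
Then $\partial Je=e$ and $\|Je\|_\infty\leq7\|e\|_\infty$. Let $\chi$ be the indicator of the triangles with three good edges. The map $Me=\partial(\chi Je)$ sends $\mathcal E$ into itself, and $\|M-I\|\leq42/\Lambda$ by \eqref{eq:common}. So $\|M^{-1}\|\leq2$. Again by \eqref{eq:common}, the function $e=\tilde\ell-\partial\chi\in\mathcal E$ has norm $o(1)$. Thus $F=\chi\cdot(1+JM^{-1}e)$ is nonnegative, and $\partial F=\tilde\ell$.
\end{proof}

\section{Splitting under Positive Curvature}\label{app:curv}
The method of Theorem \ref{thm:glue} also applies on manifolds, where no smoothing is needed.

\begin{theorem}
Let $M$ be a compact connected Riemannian manifold without boundary. Let $\mu=e^{-V}\mathrm{vol}$ be a probability measure with $V$ smooth and $\mathrm{Ric}+\nabla^2V\geq\kappa>0$. If $(X_t)$ is the stationary diffusion generated by $\cL=\Delta-\nabla V\cdot\nabla$, then $(X_0,X_t)$ is $\lfloor e^{2\kappa t}\rfloor$-splittable.
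\end{theorem}

\begin{proof}
By Lemma \ref{lem:closure} and continuity in $t$, it suffices to treat integers $N<e^{2\kappa t}$. Let $P_t=e^{t\cL}$, and let $\vec P_t$ be the corresponding heat semigroup on $1$-forms. They have smooth kernels $p_t>0$ and $\vec p_t$ relative to $\mu$. They satisfy $dP_t=\vec P_td$ and $|\vec P_t\omega|\leq e^{-\kappa t}P_t|\omega|$; see \cite{Bak}. Thus $C=\vec p_t/p_t$ is smooth, $\|C\|\leq e^{-\kappa t}$, and for smooth $g$,
\[
\int\nabla_xp_t(x,z)\,g(z)\,\mu(dz)=\int C(x,z)\nabla g(z)\,p_t(x,z)\,\mu(dz)\,.
\]
Let $\pi=p_t\cdot(\mu\times\mu)$. Integrating by parts in $x$ and using this identity gives
\[
\int\cL_xf\,d\pi=-\int\langle C,\nabla_x\nabla_zf\rangle\,d\pi\quad\text{for all }f\in C^\infty(M\times M)\,.
\]
The same holds with $x$ and $z$ exchanged. With $\Gamma(x,z)=(C(x,z)+C(z,x)^\top)/2$, it follows that $\pi$ is stationary for the elliptic operator $\cL_x+\cL_z+2\langle\Gamma,\nabla_x\nabla_z\rangle$.

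A smooth elliptic diffusion operator on a compact connected manifold has exactly one stationary probability measure. Since $\sqrt N\,e^{-\kappa t}<1$, the operator
\[
\cL_x+\sum_{j=1}^N\Big(\cL_{z_j}+2\langle\Gamma(x,z_j),\nabla_x\nabla_{z_j}\rangle\Big)
\]
is elliptic on $M^{N+1}$. Let $\Pi$ be its stationary law. The $(x,z_j)$ marginal of $\Pi$ is stationary for the pair operator, so it equals $\pi$. The $(z_1,\dots,z_N)$ marginal is stationary for $\sum_j\cL_{z_j}$, so it equals $\mu^N$.
\end{proof}

\end{document}
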